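\documentclass[10pt,reqno]{amsart}
\usepackage{amsmath,amssymb,enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{algorithm}{Algorithm}
\numberwithin{equation}{section}

\def\EE{\mathbb{E}}
\def\RR{\mathbb{R}}
\def\Err{\mathcal{E}}
\def\F{\mathcal{F}}
\def\la{\lambda}
\def\al{\alpha}
\def\ep{\varepsilon}

\begin{document}

\title[Acceleration of the stochastic heavy-ball method]{Acceleration of the stochastic heavy-ball method for linear ill-posed problems: the role of momentum above one}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study how fast the stochastic heavy-ball method can solve a normalized linear ill-posed system of $p\ge3$ equations. One equation is sampled uniformly per step, and the step-sizes $\al_n\ge0$ and momentum coefficients $\beta_n\ge0$ are prescribed in advance. The answer is governed by the excess momentum $\Xi=\sum_n\min\{1,(\beta_n-1)_+\}$. If $\al_n\le1$, the worst-case mean square error after $N$ steps, under the benchmark source condition, is at least $cp/(N(1+\Xi)\log N)$. For $N\ge p^2$ and every budget $\Xi\le N/p$, this bound is attained up to a factor $N^{o(1)}$. For $p>576$ and $N\ge p$ we also prove a lower bound for unbounded step-sizes, in which the exponent changes by only $O(p^{-1/2})$. Finally, coefficients $\beta_n\le 1+1/p$, combined with restarts and a discrepancy principle, give the optimal error order under the same source condition in $O(p\log^2p\;\delta^{-1/2-\eta})$ expected steps, where $\delta$ is the noise level and $\eta>0$ is arbitrary.
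\end{abstract}

\maketitle

\section{\bf Introduction}

We are concerned with linear ill-posed systems
\begin{align}\label{sys}
A_ix=y_i,\quad i=1,\dots,p,
\end{align}
where $p\ge3$ and the $A_i:X\to Y_i$ are bounded linear operators between real Hilbert spaces, scaled so that $\|A_i\|\le1$. We write $Y=Y_1\times\dots\times Y_p$, $Ax=(A_1x,\dots,A_px)$ and $y=(y_1,\dots,y_p)$. The system is assumed to be solvable, and $x^\dag$ denotes the solution nearest to an initial guess $x_0$. The task is to approximate $x^\dag$ from data $y^\delta$ with $\|y^\delta-y\|\le\delta$.

Under the benchmark source condition
\begin{align}\label{SC}
x^\dag-x_0=A^*w,\quad w\in Y,
\end{align}
Landweber iteration reaches a squared error of the optimal order $O(\delta)$ in $O(\delta^{-1})$ steps. Polyak's heavy-ball method \cite{P1964}, with suitable momentum coefficients smaller than one, needs only $O(\delta^{-1/2})$ steps \cite{EHN1996,H1991}. Both methods use all equations at every step, which is expensive for large $p$. Jin and Liu \cite{JL2024} therefore studied the stochastic heavy-ball method
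\begin{align}\label{SHB}
x_{n+1}=x_n-\al_nA_{i_n}^*(A_{i_n}x_n-y_{i_n}^\delta)+\beta_n(x_n-x_{n-1}),\qquad x_{-1}=x_0,
\end{align}
where the $i_n$ are independent and uniform on $\{1,\dots,p\}$. For $\al_n$ proportional to $1/(n+2)$ and $\beta_n=n/(n+2)$, they obtained the mean square error $O(\delta)$ after a number of steps of order $p/\delta$. This is the order of work of Landweber iteration. They asked whether other coefficients give faster convergence, and how the iteration can be stopped {\it a posteriori}.

For constant coefficients the first question is well understood. Kidambi et al.\ \cite{KNJK2018} found least squares problems on which no such choice accelerates the stochastic gradient method, and Morwani et al.\ \cite{MMNK2026} treated Gaussian data with arbitrary spectra and batch sizes. Acceleration in the number of steps has been proved for large mini-batches \cite{BCW2022,GD2026}. With one equation per step, an accelerated rate can be obtained from a different iteration, namely accelerated coordinate descent \cite{FR2015} for the dual problem.

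Variable coefficients have recently been studied for exact gradients of general convex functions. Ma and Zhang \cite{MZ2026} proved a lower bound for prescribed coefficients with $\beta_n<1$. He and Zhang \cite{HZ2026} obtained faster rates with random coefficients, for which $\beta_n$ may exceed one. The obstruction in that setting is nonlinearity, which is absent from (\ref{sys}). Concerning the second question, Gu and Jin \cite{GJ2026} proved convergence of an adaptive version of (\ref{SHB}) under an {\it a posteriori} rule, and Jin \cite{J2026} derived rates for stochastic mirror descent under the discrepancy principle.

In this paper we optimize over all prescribed coefficients. A {\it schedule} of length $N$ is a choice of deterministic numbers $\al_n,\beta_n\ge0$, $0\le n<N$. It may depend on $N$ and $p$, and no regularity in $n$ is required. Its worst-case error and its {\it excess momentum} are
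\begin{align*}
\Err:=\sup\EE\|x_N-x^\dag\|^2,\qquad \Xi:=\sum_{n=0}^{N-1}\min\{1,(\beta_n-1)_+\}.
\end{align*}
The supremum is taken over all systems (\ref{sys}) with exact data for which (\ref{SC}) holds with $\|w\|\le1$. Since exact data are admissible at every noise level, lower bounds on $\Err$ also apply to noisy problems. Our results show that the possible gain over the rate $p/N$ is essentially the factor $1+\Xi$.

\begin{enumerate}[leftmargin=0.8cm]
\item[$\bullet$] Every schedule with $N\ge2$ and $\al_n\le1$ satisfies
$$
\Err\ge\frac{cp}{N(1+\Xi)\log N}.
$$
For $N\ge p$ one also has the standard bound $\Err\ge cp^2/N^2$ (Theorem \ref{thm:lower}).

\item[$\bullet$] For $N\ge p^2$, $0\le\ep\le1$ and $\eta>0$ there is a schedule with $\al_n\le1$ and $\beta_n\le1+\ep$, hence $\Xi\le\ep N$, such that (Theorem \ref{thm:upper})
$$
\Err\le C_\eta N^\eta\left(\frac{p}{N(1+\ep N)}+\frac{p^2}{N^2}\right).
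$$

\item[$\bullet$] Large step-sizes cannot replace excess momentum. If $p>576$ and $N\ge p$, every schedule satisfies (Theorem \ref{thm:long})
$$
\Err\ge\frac{c}{N^{\theta}(1+\Xi)^{2-\theta}\log^4N},\qquad\theta=\frac1{1-12/\sqrt p}<2.
$$
\end{enumerate}

Thus, for fixed $p$, $\al_n\le1$ and $\beta_n\le1+N^{-s}$ with $0\le s\le1$, the best error is $N^{-(2-s)+o(1)}$. Every exponent between one and two occurs. Our schedules also define regularization methods (Theorem \ref{thm:reg}). With restarts and a discrepancy principle they reach the error $O(\delta)$ under (\ref{SC}) in $O(p\log^2p\;\delta^{-1/2-\eta})$ expected steps (Theorem \ref{thm:DP}).

Section \ref{sect2} contains the lower bound. Its main ingredient is that sampling noise grows exponentially in the sum of the step-sizes as long as the momentum is neither damped nor amplified. Section \ref{sect3} gives the matching schedules and their regularization properties. Unbounded step-sizes are treated in Section \ref{sect4}. The letters $c$ and $C$ denote positive constants, which are absolute unless stated otherwise.

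\section{\bf Lower bounds}\label{sect2}

In this section the data are exact and a schedule of length $N\ge2$ is fixed. Put
$$
B_i=A_i^*A_i,\qquad H=\frac1pA^*A,\qquad e_n=x_n-x^\dag,
$$
and let $\F_n$ be the $\sigma$-algebra generated by $i_0,\dots,i_{n-1}$. If $e_0$ is a unit eigenvector of $H$ with eigenvalue $\la>0$, then (\ref{SC}) holds with $\|w\|^2=1/(p\la)$. In this case
\begin{align}\label{test}
\EE\|e_N\|^2\le\Err/(p\la).
\end{align}

The vector $e_N$ is a polynomial in the $\al_n$ and $\beta_n$, and its coefficients are bounded uniformly over the systems in the definition of $\Err$. Hence $\Err$, like $\Xi$, is continuous in the schedule, and in proving lower bounds we may assume that all $\beta_n>0$. Since $\beta_0$ has no effect on the iterates, we take $\beta_0=1$. We set
$$
d_{-1}=1,\qquad d_n=\beta_0\cdots\beta_n,\qquad a_n=\al_n/d_n,\qquad s_n=\sum_{0\le j<n}d_j.
$$
This rescaling, also used in \cite{HZ2026}, turns the mean iteration into the equation of a string with masses $a_n$ at the points $s_n$; see \cite{GK2002}.

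\subsection{\bf Residual polynomials}

Consider the scalar recursion
\begin{align}\label{rec}
v_{n+1}=v_n-\al_n\la v_n+\beta_n(v_n-v_{n-1}).
\end{align}
Let $P_n(\la)$ be its solution with $v_{-1}=v_0=1$; we call $P_N$ the residual polynomial of the schedule. Let $g_{n,k}(\la)$, $n\ge k$, be the solution with $v_k=0$ and $v_{k+1}=1$. For $n>k$ we have $g_{n,k}(0)=(s_n-s_k)/d_k\ge1$. Variation of constants gives
\begin{align}\label{voc}
e_n=P_n(H)e_0-\sum_{k<n}\al_kg_{n,k}(H)\xi_k,\qquad\xi_k:=(B_{i_k}-H)e_k.
\end{align}
Since $\EE[\xi_k|\F_k]=0$, the terms on the right are orthogonal in mean square. This is the usual route to Volterra equations for stochastic momentum methods; see \cite{PP2021}.

Let $R$ be the lower triangular matrix with entries $R_{nk}=\sqrt{d_na_k}$, $0\le k\le n<N$, and let $\Gamma=\sum_k\al_kg_{N,k}(0)$. Then $\Gamma=\|R\|_F^2$, where $\|\cdot\|_F$ is the Frobenius norm.

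\begin{lemma}\label{lem:poly}
\begin{enumerate}[leftmargin=0.8cm]
\item[\emph{(i)}] Let $\la\ge0$, $k<n\le N$ and $\Theta=\sum_{k<j<n}\al_jg_{n,j}(0)$. If $\la\Theta\le1/2$, then $g_{n,k}(\la)\ge g_{n,k}(0)/2$. If $\la\Gamma\le1/2$, then $P_j(\la)\ge1/2$ for all $j\le N$.
\item[\emph{(ii)}] $P_N(\la)=\det(I-\la R^TR)$.
\item[\emph{(iii)}] Let $m\ge1$ be an integer and $T\ge m$. If $\|R-R_1\|_F^2\le T$ for a matrix $R_1$ of rank at most $m$, then $\Err\ge p/(49mT)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Treating $-\al_n\la v_n$ in (\ref{rec}) as a forcing term, we get
\begin{align*}
g_{n,k}(\la)&=g_{n,k}(0)-\la\sum_{k<j<n}\al_jg_{n,j}(0)g_{j,k}(\la),\\
P_n(\la)&=1-\la\sum_{j<n}\al_jg_{n,j}(0)P_j(\la).
\end{align*}
As $g_{n,j}(0)$ increases with $n$, induction shows that $g_{j,k}(\la)/g_{j,k}(0)\in[1/2,1]$ for $k<j\le n$. In the same way $P_j(\la)\in[1/2,1]$.

(ii) By the second identity, the coefficient of $(-\la)^j$ in $P_N$ is the sum over $k_1<\dots<k_j$ of $\prod_{i=1}^ja_{k_i}(s_{k_{i+1}}-s_{k_i})$, where $k_{j+1}=N$. The entries of $R^TR$ are $\sqrt{a_ka_l}\,(s_N-s_{\max\{k,l\}})$. Taking out the factors $\sqrt{a_k}$ and subtracting consecutive rows shows that these products are its principal minors.

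(iii) For $X=Y_i=\RR$ and $A_i=\sqrt\la$ we have $\EE e_N=P_N(\la)e_0$. Thus (\ref{test}) gives
\begin{align}\label{scalar}
\Err\ge p\max_{0\le\la\le1}\la P_N(\la)^2.
\end{align}
Let $t_1\ge t_2\ge\cdots$ be the eigenvalues of $R^TR$, continued by zeros. The Eckart--Young theorem gives $\sum_{j>m}t_j\le T$, so $t_j\le T/m$ for $j>2m$. For $0\le\la\le m/T$, concavity of the logarithm yields
$$
\prod_{j>2m}(1-t_j\la)\ge(1-T\la/m)^m.
$$
On this interval we therefore have $|P_N|\ge|P|$ for a polynomial $P$ of degree at most $3m$ with $P(0)=1$. Bernstein's inequality states that $|f'(0)|\le(\deg f)\,b^{-1}\max_{[-b,b]}|f|$ for polynomials $f$. With $f(u)=uP(u^2)$ and $b^2=m/T$ it gives $\max_{[0,m/T]}\la P(\la)^2\ge m/(T(6m+1)^2)$.
\end{proof}

Only schedules with $\Err\le p$ need further study. For these, (\ref{scalar}) gives $|\la P_N(\la)|\le1$ on $[0,1]$. The second derivative of $\la P_N(\la)$ at $0$ is $-2\Gamma$. Applying Markov's inequality $\max_{[0,1]}|f'|\le2(\deg f)^2\max_{[0,1]}|f|$ twice, we obtain $\Gamma\le2(N+1)^4$. By Lemma \ref{lem:poly}(i), for all $k<N$,
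\begin{align}\label{mu}
P_k(\mu)\ge\frac12\quad\mbox{and}\quad g_{N,k}(\mu)\ge\frac12,\qquad\mbox{where }\mu:=\frac1{4(N+1)^4}.
\end{align}
So noise that enters the eigenspace of $\mu$ is still present at the last step.

\subsection{\bf Instability estimate}

We begin with a deterministic inequality for complex solutions of the string equation. Its proof uses angle variables of Pr\"ufer type.

\begin{lemma}\label{lem:osc}
There is an absolute constant $C_0$ with the following property. Let $\psi_0,\dots,\psi_{n+1}\in\mathbb C$, $d_0,\dots,d_n\ge1$ and $q_1,\dots,q_n\ge0$. Put $u_k=(\psi_{k+1}-\psi_k)/d_k$, and assume that $\operatorname{Im}(\bar\psi_0u_0)=1$ and $u_k=u_{k-1}-q_k\psi_k$ for $1\le k\le n$. Then
$$
\sum_{k=1}^nq_k^2|\psi_k|^4\le\frac14\quad\Longrightarrow\quad\sum_{k=1}^n\min\{q_k,1\}\le C_0.
$$
\end{lemma}

\begin{proof}
The recursion gives $\operatorname{Im}(\bar\psi_ku_{k-1})=\operatorname{Im}(\bar\psi_ku_k)=1$. Hence $z_k^-=u_{k-1}/\psi_k$ and $z_k^+=u_k/\psi_k$ have the imaginary part $\omega_k:=|\psi_k|^{-2}$. Let $\vartheta_k^\pm\in(0,\pi)$ be their arguments, and put
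$$
\varphi_k:=\arg(\psi_{k+1}/\psi_k)=\vartheta_k^+-\vartheta_{k+1}^-\in(0,\pi),\qquad0\le k\le n.
$$
For $1\le k\le n$ we have $\varphi_k=\arg(1+d_kz_k^+)$ and $\varphi_{k-1}=\arg(1-d_{k-1}\overline{z_k^-})$. Since $z_k^+=z_k^--q_k$, either $\operatorname{Re}z_k^+\le0$ or $\operatorname{Re}z_k^-\ge0$. In both cases
\begin{align}\label{angle}
\varphi_{k-1}+\varphi_k\ge\arctan\omega_k\ge\frac\pi4\min\{1,\omega_k\}.
\end{align}

Define $F_k=\min\{1,|u_k|^2\}$, $\varsigma_k=q_k|\psi_k|^2$ and $Z=\sum_{k=1}^nF_k\min\{1,\omega_k\}$. From $\sin\vartheta_k^+=1/(|\psi_k||u_k|)$ we get
\begin{align}\label{Fk}
F_k\sin^2\vartheta_k^+\le\min\{1,\omega_k\}\le F_k
\end{align}
and
$$
h_k:=\frac{|u_k-u_{k-1}|}{|u_k|}=\varsigma_k\sin\vartheta_k^+\le\frac12.
$$
It follows that $\vartheta_k^+-\vartheta_k^-\le2h_k$ and $F_{k-1}\ge(1-h_k)^2F_k\ge F_k/4$. Summation by parts, the Cauchy--Schwarz inequality and (\ref{Fk}) now give
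\begin{align*}
\sum_{k=0}^nF_k\varphi_k&\le\pi+\sum_{k=1}^n\left(F_k\vartheta_k^+-F_{k-1}\vartheta_k^-\right)
\le\pi+(2+2\pi)\sum_{k=1}^nF_kh_k\le\pi+5\sqrt Z.
\end{align*}
By (\ref{angle}) and $F_k\le4F_{k-1}$, the left hand side is at least $\pi Z/20$. Thus $Z\le C$. Finally,
$$
\min\{q_k,1\}=\min\{\varsigma_k\omega_k,1\}\le\varsigma_k^2+\min\{1,\omega_k\}^2,
$$
and by (\ref{Fk}) the sum of these terms is at most $1/4+Z$.
\end{proof}

We apply this inequality to a system with two unknowns. Noise grows in the first unknown and is passed to the second, where it remains by (\ref{mu}).

\begin{lemma}\label{lem:inst}
Assume that $\Err\le p$. If $I\subset\{0,\dots,N-1\}$ is an interval with $\max_Id_k\le6\min_Id_k$, then
$$
\sum_{k\in I}\min\{\al_k,1\}\le C\log N.
$$
\end{lemma}

\begin{proof}
Only ratios of the $d_k$ matter, so we rescale them to have $1\le d_k\le6$ on $I$. Take $X=\RR^2$, $Y_i=\RR$, $e_0=(0,1)$ and
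$$
A_ix=x^{(1)}\cos\frac{\pi i}p+\sqrt{2\mu}\,x^{(2)}\sin\frac{\pi i}p.
$$
Then $\|A_i\|\le1$, $H=\operatorname{diag}(1/2,\mu)$ and
$$
B_i-H=H^{1/2}\begin{pmatrix}\cos(2\pi i/p)&\sin(2\pi i/p)\\\sin(2\pi i/p)&-\cos(2\pi i/p)\end{pmatrix}H^{1/2}.
$$
Write $f_k=e_k^{(1)}$, $V_k=\EE f_k^2$ and $\varrho_k=\EE\langle He_k,e_k\rangle$. Since $p\ge3$, the two components of $\xi_k$ have the second moments $\varrho_k/4$ and $\mu\varrho_k/2$. From (\ref{test}), (\ref{voc}) and (\ref{mu}) we obtain, for $k<n\le N$,
\begin{align}\label{three}
\varrho_k\ge\max\left\{\frac{V_k}2,\frac\mu4\right\},\qquad
\frac{\mu\al_k^2\varrho_k}8\le\EE\|e_N\|^2\le\frac1\mu,\qquad
V_n\ge\frac{\al_k^2g_{n,k}(1/2)^2\varrho_k}4.
\end{align}

Let $\Sigma_k$ be the matrix of second moments of $(f_k,f_{k-1})$, and put $D_k=\det\Sigma_k/d_{k-1}^2$. The transfer matrix of (\ref{rec}) has determinant $\beta_k$, and the noise adds $\al_k^2\varrho_k/4$ to the first diagonal entry of $\Sigma_{k+1}$. Therefore
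\begin{align}\label{det}
D_{k+1}=D_k+\frac{\al_k^2\varrho_kV_k}{4d_k^2}\ge D_k+\frac12q_k^2V_k^2,\qquad q_k:=\frac{\al_k}{2d_k}.
\end{align}

We first bound the total growth of $D_k$. Call $k\in I$ active if $\al_k\ge1/(6N^2)$. The other indices contribute at most $1$ to the sum in the lemma, so we may assume that there are at least four active indices. Let $k_1<k_2$ be the first two and $k_3<k_4$ the last two. For consecutive active indices $k<n$, Lemma \ref{lem:poly}(i) applies with $\Theta\le1$ and gives $g_{n,k}(1/2)\ge1/2$. By (\ref{three}) we get $V_{k_2}\ge N^{-C}$, and then (\ref{det}) gives $D_{k_2+1}\ge N^{-C}$.

Next, $\EE[f_n|\F_k]$ is a linear combination of $f_k$ and $f_{k-1}$, in which $f_{k-1}$ has the coefficient $-\beta_kg_{n,k}(1/2)$. The Gram determinant of $f_k$ and $\EE[f_n|\F_k]$ is thus $d_k^2g_{n,k}(1/2)^2D_k$, and it is at most $V_kV_n$. By (\ref{three}), $V_k\le N^C$ for active $k$. Taking $(k,n)=(k_3,k_4)$, we find $D_{k_3}\le N^C$.

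Now let $k_2<k\le l<k_3$. Choose $\psi_k,\psi_{k-1}\in\mathbb C=\RR^2$ with Gram matrix $\Sigma_k/\sqrt{D_k}$. This matrix has determinant $d_{k-1}^2$, so we can arrange that $\operatorname{Im}(\bar\psi_{k-1}\psi_k)=d_{k-1}$. Continue $\psi_j$ by (\ref{rec}) with $\la=1/2$. After a shift of indices, $\psi_{k-1},\dots,\psi_{l+1}$ satisfy the recursion of Lemma \ref{lem:osc}. For $j\ge k$ we have
$$
V_j\ge\EE\big[\EE[f_j|\F_k]^2\big]=\sqrt{D_k}\,|\psi_j|^2,
$$
and (\ref{det}) yields
$$
D_{l+1}\ge D_k\Big(1+\frac12\sum_{j=k}^lq_j^2|\psi_j|^4\Big).
$$
By Lemma \ref{lem:osc}, $D_{l+1}\ge\frac98D_k$ whenever $\sum_{j=k}^l\min\{q_j,1\}>C_0$. Since $D_k$ is nondecreasing, at most $C\log N$ disjoint intervals of this kind lie between $k_2$ and $k_3$. Choosing them greedily gives $\sum_{k_2<j<k_3}\min\{q_j,1\}\le C\log N$. The lemma follows because $\al_j\le12q_j$ on $I$.
\end{proof}

\subsection{\bf Limits on the rate of convergence}

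The excess momentum enters through the following splitting.

\begin{lemma}\label{lem:split}
Assume that $\Err\le p$. Then $\{0,\dots,N-1\}$ can be divided into intervals $I_1,\dots,I_m$ with $m\le1+\Xi$ such that
$$
\sum_{j=1}^m\ \sum_{k,n\in I_j,\ k\le n}\min\{\al_k,1\}\frac{d_n}{d_k}\le CN\log N.
$$
\end{lemma}

\begin{proof}
If an interval starts at $k$, start the next one at the first $n$ for which $\sum_{k<j\le n}\min\{1,(\beta_j-1)_+\}\ge1$. This produces at most $1+\Xi$ intervals. Within each of them $d_n\le3d_k$ for $k\le n$.

Fix $n$. For $k\le n$ in the same interval put $\tilde d_k=\max_{k\le j\le n}d_j$. This sequence is nonincreasing, and $d_k\le\tilde d_k\le3d_k$. For each $l\ge0$, the indices with $2^l\le\tilde d_k/d_n<2^{l+1}$ form an interval to which Lemma \ref{lem:inst} applies, and on it $d_n/d_k\le3\cdot2^{-l}$. Summing over $l$ and then over $n$ completes the proof.
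\end{proof}

\begin{theorem}\label{thm:lower}
Let $p\ge3$ and $N\ge2$. Every schedule with $\al_n\le1$ satisfies
$$
\Err\ge\frac{cp}{N(1+\Xi)\log N}.
$$
If $N\ge p$, then every schedule satisfies $\Err\ge p^2/(256N^2)$.
\end{theorem}

\begin{proof}
For the first bound we may assume $\Err\le p$. Take the intervals from Lemma \ref{lem:split}. Let $R_1$ retain the entries $R_{nk}$ for which $k$ and $n$ lie in different intervals, and be zero elsewhere. The rows of $R_1$ belonging to one interval are proportional, so its rank is at most $m\le1+\Xi$. Since $R_{nk}^2=\al_kd_n/d_k$, Lemma \ref{lem:split} gives $\|R-R_1\|_F^2\le CN\log N$. Now apply Lemma \ref{lem:poly}(iii).

The second bound follows from the classical chain construction \cite{N2004}. Let $n=\lfloor2N/p\rfloor$, $X=Y_i=\RR^{2n}$ and $(A_1x)^{(j)}=(x^{(j)}-x^{(j-1)})/2$ with $x^{(0)}=0$. Let $A_i=0$ for $i\ge2$, $x_0=0$ and $x^\dag=(1,\dots,1)$. Then (\ref{SC}) holds with $w_1^{(j)}=2(2n+1-j)$, so that $\|w\|^2\le32n^3$. Each use of the first equation makes at most one further coordinate of the iterate nonzero. With probability at least $1/2$ this equation is used at most $n$ times, and then $\|e_N\|^2\ge n$. Hence $\Err\ge1/(64n^2)$.
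\end{proof}

\section{\bf Convergence analysis of accelerated schedules}\label{sect3}

We now construct schedules that match Theorem \ref{thm:lower}. Momentum above one allows the method to collect many gradients at almost the same point and then amplify their sum. This produces a long step with small variance. We choose the lengths of these steps from zeros of Chebyshev polynomials and interleave them on several scales. For exact gradients such interleaving goes back to Lebedev and Finogenov \cite{LF1971}; see also \cite{AGZ2021,AP2023}. The difficulty here is that sampling noise moves between all spectral components.

A {\it stage} is a schedule whose first momentum coefficient is zero, so that it depends on the past only through the current iterate. We use two kinds of stages, both with a small parameter $z\in(0,1)$.

\begin{enumerate}[leftmargin=0.8cm]
\item[$\bullet$] {\it Smoothing stage of size $t\ge p$.} Let $h=z/(t\log t)$, and let $n$ be the least integer with $(1+h)^n\ge5t$. Take $2n$ steps with
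$$
\al_i=h(1+h)^{\min\{i,2n-1-i\}},\quad\beta_i=0,\qquad0\le i<2n.
$$

\item[$\bullet$] {\it Long stage of size $\gamma\ge1$.} Let $b=\lceil p/z\rceil$ and $0<\ep\le1$. First take $b$ steps with step-size $b^{-5}$ and momentum coefficients $0,1,\dots,1$. Then take steps with step-size $0$ and momentum coefficient $1+\ep$, reducing the last coefficient if necessary, until $\beta_b+\beta_b\beta_{b+1}+\cdots$ equals the number $\Lambda=\Lambda(b,\gamma)$ of Lemma \ref{lem:longstage} below.
\end{enumerate}

Fix an integer $m\ge32$ and put
$$
K=2m-1,\qquad\rho=m^2/16,\qquad\kappa=\log\rho/\log K.
$$
Then $1<\kappa<2$, and $\kappa\to2$ as $m\to\infty$. In this section constants may depend on $m$, and $z_1$ is a sufficiently small constant of this kind.

\begin{algorithm}\label{alg}
Let $t_0\ge p$, $0<\ep\le1$ and an integer $J\ge0$ be given. Put $Q=K^J$ and $z=z_1(J+1)^{-6}$. Starting from $x_0$, run (\ref{SHB}) with the following stages for $k=\frac12,1,\frac32,\dots,Q-\frac12$.
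\begin{enumerate}[leftmargin=0.8cm]
\item[\emph{(i)}] If $k$ is not an integer, use a smoothing stage of size $t_0$.
\item[\emph{(ii)}] If $k=K^j(i+Kl)$ with integers $j,l\ge0$ and $1\le i<K$, use a long stage of size $\rho^jt_0/\sin^2(\pi\lceil i/2\rceil/m)$. We call $j$ its order.
\end{enumerate}
Denote the last iterate by $x^{[J]}$.
\end{algorithm}

We write $t(u)=t_0u^\kappa$ and $\tau=t(Q)=\rho^Jt_0$. The number $\tau$ will act as the reciprocal of a regularization parameter.

\subsection{\bf Stability estimate}

Let $G=AA^*/p$, whose spectrum lies in $[0,1]$, and let $\Pi_i$ be the orthogonal projection of $Y$ onto $Y_i$. Below, $\la$ always ranges over $[0,1]$. A stage maps a point $x$ with residual $r=Ax-y^\delta$ to $x-p^{-1}A^*Mr$, which has the residual $(I-GM)r$. The random operator $M$ is the last term of the recursion
$$
M^{(n+1)}=M^{(n)}+\al_np\Pi_{i_n}(I-GM^{(n)})+\beta_n(M^{(n)}-M^{(n-1)}),
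$$
started at zero. Hence $\EE M=q(G)$, where $W(\la)=1-\la q(\la)$ is the residual polynomial of the stage. We put $M^\circ=M-\EE M$.

Consider several consecutive stages, with operators $M_k$ and polynomials $W_k$. Let $r_k$ be the residual before stage $k$, and let $W_{k,n}=\prod_{k<l<n}W_l$. We write $W_{<n}$ and $W_{>k}$ for the products over all earlier and all later stages. From $r_k-GM_kr_k=W_k(G)r_k-GM_k^\circ r_k$ and $Mr=\sum_kM_kr_k$ we obtain
\begin{align}\label{comp}
r_n=W_{<n}(G)r-\sum_{k<n}W_{k,n}(G)GM_k^\circ r_k,\qquad M^\circ r=\sum_kW_{>k}(G)M_k^\circ r_k,
\end{align}
where $M$ and $r$ belong to the combined stage. Since $M_k$ is independent of the earlier stages, the terms in each formula are orthogonal in mean square.

For a single step $M^\circ=\al(p\Pi_i-I)$. Using $\|G^{1/2}\Pi_i\|^2\le1/p$, we have for every polynomial $f$
\begin{align}\label{one}
\EE\|(p\Pi_i-I)r\|^2\le p\|r\|^2,\qquad\EE\|f(G)G(p\Pi_i-I)r\|^2\le\max_\la\la f(\la)^2\,\|r\|^2.
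\end{align}

\begin{lemma}\label{lem:smooth}
Let $z$ be smaller than a suitable absolute constant. A smoothing stage has at most $Ct\log^2t/z$ steps, its step-sizes satisfy $\al_i\le1$ and $8t\le\sum_i\al_i\le20t$, and
$$
\EE\|(I+tG)M^\circ r\|^2\le Czt^2\|(I+tG)^{-1}r\|^2.
$$
\end{lemma}

\begin{proof}
The first assertions follow from $n\le C\log t/h$, $\al_i\le5ht\le5z$ and $\sum_i\al_i=2((1+h)^n-1)$. Put $S_i=1+\sum_{j<i}\al_j$ and $S_i'=1+\sum_{j>i}\al_j$. Then
$$
\al_i=h\min\{S_i,S_i'\},\qquad5t\le\max\{S_i,S_i'\}\le20t.
$$
Normalize $\|(I+tG)^{-1}r\|=1$ and regard each step as a stage. For $i<l$ we have $0\le W_{i,l}(\la)\le e^{1-\Delta_{il}\la}$ with $\Delta_{il}=1+S_l-S_{i+1}\ge S_l-S_i$. Similarly $W_{<l}\le e^{1-S_l\la}$ and $W_{>i}\le e^{1-S_i'\la}$. By (\ref{comp}) and (\ref{one}), the numbers $v_l=S_l^2\,\EE\|r_l\|^2$ satisfy
$$
v_l\le Ct^2+C\sum_{i<l}\frac{\al_i^2S_l^2}{S_i^2}\min\left\{\frac p{\Delta_{il}^2},\frac1{\Delta_{il}}\right\}v_i.
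$$
If $S_i\le S_l/2$, the coefficient of $v_i$ in the sum is at most $4ph^2$. These coefficients add up to at most $8nph^2\le Cz$. The remaining ones add up to at most
$$
20ht\sum_{i<l}\frac{\al_i}{\Delta_{il}}\le40ht\int_1^{S_l}\frac{du}{1+S_l-u}\le Cz.
$$
For small $z$, induction gives $v_l\le Ct^2$. The second formula in (\ref{comp}) now yields
$$
\EE\|(I+tG)M^\circ r\|^2\le C\sum_ip\al_i^2\frac{t^4}{(S_iS_i')^2}\le Cnph^2t^2\le Czt^2.\qedhere
$$
\end{proof}

\begin{lemma}\label{lem:longstage}
There is $\Lambda\in[b,\gamma b^4]$, depending only on $b$ and $\gamma$, for which the long stage has the residual polynomial
$$
W(\la)=(1-\gamma\la)\prod_i(1-\gamma_i\la)\quad\mbox{with }\gamma_i\ge0,\ \sum_i\gamma_i\le1.
$$
The stage has at most $b+1+2\ep^{-1}\log(\gamma b^4)$ steps, and $\EE\|M^\circ r\|^2\le Cz\gamma^2\|r\|^2$.
\end{lemma}

\begin{proof}
Put $a=b^{-5}$. By Lemma \ref{lem:poly}(ii), $W(\la)=\det(I-\la T)$, where
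$$
T_{kl}=a\Lambda+a(b-\max\{k,l\}),\qquad0\le k,l<b.
$$
The first part has rank one and norm $ab\Lambda$. The second is positive semidefinite with trace at most $ab^2<1/2$. So the largest eigenvalue of $T$ lies in $[ab\Lambda,ab\Lambda+ab^2]$, and the others have sum at most $ab^2$. By continuity the largest one equals $\gamma$ for some $\Lambda\in[b,\gamma b^4]$. The bound on the number of steps follows from $\log(1+\ep)\ge\ep/2$.

Let $r_j$ be the residual before step $j$. Then
$$
Mr=\sum_{j<b}c_jp\Pi_{i_j}r_j,\qquad c_j=a(b-j+\Lambda)\le2\gamma/b.
$$
For $j<b$ we have $r_j-r=-a\sum_{l<j}(j-l)AA^*\Pi_{i_l}r_l$, and induction gives $\|r_j-r\|\le apb^2\|r\|$. As $p\le b$, the operator $M$ differs from $\sum_jc_jp\Pi_{i_j}$ by at most $2\gamma/b$ in norm. By independence and (\ref{one}),
$$
\EE\|M^\circ r\|^2\le2\Big(p\sum_jc_j^2+\frac{4\gamma^2}{b^2}\Big)\|r\|^2\le Cz\gamma^2\|r\|^2.\qedhere
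$$
\end{proof}

It follows that Algorithm \ref{alg} has $\al_n\le1$ and $\beta_n\le1+\ep$. If $t_0\ge1/\ep$ or $J=0$, its number of steps satisfies
\begin{align}\label{cost}
N_J\le CK^J(J+1)^6\,t_0\log^2t_0.
\end{align}

From now on stages are indexed as in Algorithm \ref{alg}, so that $W_{<n}=W_{0,n}$ and $W_{>k}=W_{k,Q}$. For a long stage $k$ of order $j$ put $\ell(k)=K^j$ and $\Omega_k(\la)=1$. For a smoothing stage put $\ell(k)=1/2$ and $\Omega_k(\la)=(1+t_0\la)^{-1}$. At the endpoints put $\ell(0)=\ell(Q)=Q$ and $\Omega_0=\Omega_Q=1$. The variance bounds of the two lemmas then take the common form
\begin{align}\label{common}
\EE\|\Omega_k(G)^{-1}M_k^\circ r\|^2\le Cz\,t(\ell(k))^2\|\Omega_k(G)r\|^2.
\end{align}

\begin{lemma}\label{lem:prod}
Let $l\in[0,Q]$ be an integer, and let $n\ne l$ be a multiple of $1/2$ in $[0,Q]$. Assume that $\ell(k)\le\ell(l)$ for all $k$ strictly between $l$ and $n$. Then the product $W$ of the $W_k$ over these $k$ satisfies
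$$
\Omega_n(\la)|W(\la)|\le\frac C{1+t(|n-l|)\la}.
$$
\end{lemma}

\begin{proof}
We use the Fej\'er polynomial
$$
F(u)=\prod_{i=1}^{m-1}\left(1-\frac u{\sin^2(\pi i/m)}\right),\qquad F(\sin^2\varphi)=\left(\frac{\sin m\varphi}{m\sin\varphi}\right)^2.
$$
It satisfies
\begin{align}\label{fejer}
0\le F(u)\le\frac1{1+4\rho u}\quad(0\le u\le1),\qquad|F(u)|\le\frac{(4u)^{m-1}}{m^2}\quad(u\ge1).
\end{align}
Indeed, for $u\le4/m^2$ all factors lie in $[0,1]$, and $\sum_i\sin^{-2}(\pi i/m)=(m^2-1)/3\ge4\rho$. For $4/m^2\le u\le1$ we use $F(u)\le1/(m^2u)$. For $u\ge1$ we use that the zeros lie in $(0,1]$ and the leading coefficient has modulus $4^{m-1}/m^2$.

Call the stages strictly between two consecutive multiples of $K^j$ a block of order $j$. We claim that the polynomial of such a block is bounded in modulus by $(1+4u)^{-2}$, where $u=\rho^jt_0\la$. For $j=0$ it is at most $e^{-8u}$, which suffices. A block of order $j+1$ consists of $K$ blocks and $K-1$ long stages of order $j$. By induction and Lemma \ref{lem:longstage} its polynomial is bounded by $F(u)^2(1+4u)^{-2K}$. By (\ref{fejer}) this is at most $(1+4\rho u)^{-2}$, and the claim follows.

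If $|n-l|=1/2$, the factor $\Omega_n$ gives the assertion. Otherwise expand $\lfloor|n-l|\rfloor$ in base $K$. The assumption implies $|n-l|<K\ell(l)$. Going from $l$ to $n$, we thus meet blocks of nonincreasing orders, fewer than $K$ of each order. Each block is followed by a long stage of the same order, unless it ends at $n$. A block of order $j$, with or without this stage, contributes at most
$$
\frac{\max\{1,m^2u\}}{(1+4u)^2}\le\frac{m^2}{1+u},\qquad u=\rho^jt_0\la.
$$
The left hand side is at most $1$ unless $m^{-2}<u<m^2$, and for given $\la$ this happens for a bounded number of orders. We keep the factor of one block of the highest order $j$ and bound the product of the others by $C$. Since $t(|n-l|)\le\rho^{j+1}t_0$, the proof is complete.
\end{proof}

We can now show that the whole algorithm satisfies an estimate of the same form as a smoothing stage, with $t_0$ replaced by $\tau$.

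\begin{lemma}\label{lem:cycle}
Let $M$ and $W=1-\la q$ be the operator and the residual polynomial of Algorithm \ref{alg}. Then
\begin{align}\label{filter}
|W(\la)|\le\frac C{1+\tau\la},\qquad|q(\la)|\le\frac{C\tau}{1+\tau\la}
\end{align}
and
\begin{align}\label{var}
\EE\|(I+\tau G)M^\circ r\|^2\le\frac{C\tau^2}{(J+1)^2}\|(I+\tau G)^{-1}r\|^2.
\end{align}
\end{lemma}

\begin{proof}
The bound on $W$ is Lemma \ref{lem:prod} with $l=0$ and $n=Q$. It implies $|q(\la)|\le C/\la$. Moreover, $W$ is a product of factors $1-\gamma\la$ with $\gamma\ge0$. The sum $S$ of these $\gamma$ is at most $C\sum_{j\le J}K^{J-j}\rho^jt_0\le C\tau$, because $\rho>K$. For $\la S\le1$ we have $0\le q(\la)\le S$. This proves (\ref{filter}).

For $0<k<n<Q$ put $h(k,n)=\max_\la\la\,\Omega_k\Omega_n|W_{k,n}|$. We claim that
\begin{align}\label{kernel}
h(k,n)^2\le\frac C{t(n-k)^2}+C\sum_{k<l<n}\frac{t(\ell(l))^2}{t(l-k)^2\,t(n-l)^2}.
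\end{align}
If no integer lies strictly between $k$ and $n$, then $n-k\le1$ and $\Omega_k\Omega_n|W_{k,n}|\le(1+t_0\la)^{-1}$, so the first term suffices. Otherwise choose such an integer $l$ with maximal $\ell(l)$. Then (\ref{kernel}) follows from $|W_l|\le1+m^2t(\ell(l))\la$ and Lemma \ref{lem:prod}, applied on both sides of $l$.

Normalize $\|(I+\tau G)^{-1}r\|=1$. Let $V$ be the left hand side of (\ref{var}), and put $U_n=\EE\|\Omega_n(G)r_n\|^2$. By (\ref{comp}), (\ref{common}) and Lemma \ref{lem:prod} with $l=0$ and $l=Q$,
\begin{align}\label{volt}
U_n\le\frac{C\tau^2}{t(n)^2}+Cz\sum_{k<n}t(\ell(k))^2h(k,n)^2U_k,\qquad V\le Cz\sum_k\frac{\tau^2\,t(\ell(k))^2}{t(Q-k)^2}U_k.
\end{align}

To solve these inequalities we sum over chains. For $\omega>0$ and $0\le k<n\le Q$ let
$$
Z(k,n)=\sum\ \prod_{i=1}^j\omega\,t(\ell(k_i))^2\ \prod_{i=0}^jt(k_{i+1}-k_i)^{-2}.
$$
The sum runs over $j\ge0$ and over all chains $k=k_0<k_1<\dots<k_{j+1}=n$ of multiples of $1/2$ whose interior points satisfy $\ell(k_i)\le\min\{\ell(k),\ell(n)\}$. Splitting a chain at an interior point with maximal $\ell$ gives
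\begin{align}\label{Zrec}
Z(k,n)\le t(n-k)^{-2}+\omega\sum_lt(\ell(l))^2Z(k,l)Z(l,n),
\end{align}
where $l$ runs over the admissible interior points. Fix one of the at most $J+1$ possible values $\ell$ of $\ell(l)$. Then $k$, $l$ and $n$ are multiples of $\ell$. With $\nu=(n-k)/\ell$ and $1<\kappa<2$ we obtain
$$
\sum_{l:\,\ell(l)=\ell}\frac{t(\ell)^2}{t(l-k)^2\,t(n-l)^2}\le\frac1{t(\ell)^2}\sum_{i=1}^{\nu-1}\big(i(\nu-i)\big)^{-2\kappa}\le\frac{53}{t(n-k)^2}.
$$
If $212(J+1)\omega\le1$, induction on $n-k$ in (\ref{Zrec}) therefore gives
\begin{align}\label{Zbound}
Z(k,n)\le\big(1+212(J+1)\omega\big)\,t(n-k)^{-2}.
\end{align}

Now iterate (\ref{volt}). This bounds $V$ by a sum over chains from $0$ to $Q$ with $j\ge1$ interior points, each carrying the factor $C\tau^4(Cz)^j$. Inserting (\ref{kernel}) adds at most one point to each interior gap. The resulting chains have $j'\le2j$ interior points, and each of them arises at most $2^{j'}$ times. For $Cz\le1$ we have $2^{j'}(Cz)^j\le\omega^{j'}$ with $\omega=2\sqrt{Cz}$. Hence
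$$
V\le C\tau^4\big(Z(0,Q)-\tau^{-2}\big).
$$
Since $\omega=2\sqrt{Cz_1}\,(J+1)^{-3}$, the bound (\ref{Zbound}) applies for small $z_1$ and gives (\ref{var}).
\end{proof}

\subsection{\bf Convergence and rate of convergence}

The regularization property follows directly from Lemma \ref{lem:cycle}.

\begin{theorem}\label{thm:reg}
The output of Algorithm \ref{alg} satisfies
$$
\EE\|x^{[J]}-x^\dag\|^2\le C\left(\|(I+\tau H)^{-1/2}(x_0-x^\dag)\|^2+\frac{\tau\delta^2}p\right),
$$
where $C$ depends only on $m$. If $J$ is chosen so that $\tau\to\infty$ and $\tau\delta^2\to0$ as $\delta\to0$, the error tends to zero. Under (\ref{SC}) it is at most $C(p\|w\|^2/\tau+\tau\delta^2/p)$.
\end{theorem}

\begin{proof}
Let $e_0=x_0-x^\dag$ and $r=Ax_0-y^\delta$. Then
$$
x^{[J]}-x^\dag=W(H)e_0+\frac1pA^*q(G)(y^\delta-y)-\frac1pA^*M^\circ r.
$$
We have $\|A^*v\|^2=p\|G^{1/2}v\|^2\le(p/\tau)\|(I+\tau G)v\|^2$ for $v\in Y$. The first two terms are therefore bounded as claimed by (\ref{filter}). For the third term we use (\ref{var}) together with
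$$
\|(I+\tau G)^{-1}r\|\le\sqrt{p/\tau}\,\|(I+\tau H)^{-1/2}e_0\|+\delta.
$$
Since $e_0$ is orthogonal to the null space of $H$, the spectral theorem shows that $(I+\tau H)^{-1/2}e_0\to0$ as $\tau\to\infty$. Under (\ref{SC}) its squared norm is at most $p\|w\|^2/\tau$.
\end{proof}

Combining this estimate with (\ref{cost}) shows that Theorem \ref{thm:lower} is sharp up to a factor $N^{o(1)}$.

\begin{theorem}\label{thm:upper}
For every $\eta>0$ there is a constant $C_\eta$ with the following property. If $p\ge3$, $N\ge p^2$ and $0\le\ep\le1$, then there is a schedule of length $N$ with $\al_n\le1$, $\beta_n\le1+\ep$ and
$$
\Err\le C_\eta N^\eta\left(\frac p{N(1+\ep N)}+\frac{p^2}{N^2}\right).
$$
\end{theorem}

\begin{proof}
Choose $m$ so that $2-\kappa<\eta$. By (\ref{cost}) there is $C_1$ such that, with $t_*=N/(C_1\log^8N)$, Algorithm \ref{alg} has at most $N$ steps whenever $K^Jt_0\le t_*$ and either $t_0\ge1/\ep$ or $J=0$. We fill up the schedule with steps $\al_n=\beta_n=0$. By Theorem \ref{thm:reg}, $\Err\le Cp/\tau$.

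For bounded $N$ the zero schedule, which has $\Err\le p$, is sufficient. We may thus assume that $t_*\ge2\sqrt N\ge2p$. If $\ep>0$ and $p+1/\ep\le t_*$, take $t_0=p+1/\ep$ and the largest $J$ with $K^Jt_0\le t_*$. Then
$$
\tau\ge t_0\left(\frac{t_*}{Kt_0}\right)^\kappa\ge cN^{\kappa-2}\,\frac{t_*^2}{p+1/\ep},
$$
and the assertion follows because $\ep N\ge1$. In the remaining case $\ep<2/t_*$, so that $1+\ep N\le C\log^8N$. We then take $J=0$ and $t_0=\tau=t_*$, for which no long stage occurs.
\end{proof}

\subsection{\bf An a posteriori stopping rule}

Take $t_0=p$ and $\ep=1/p$. Run Algorithm \ref{alg} for $J=0,1,2,\dots$, each time from $x_0$ and with new samples. Let $J_\delta$ be the first $J$ for which
\begin{align}\label{DP}
\|Ax^{[J]}-y^\delta\|\le L\delta.
\end{align}
Checking (\ref{DP}) takes one pass through the equations per run.

\begin{theorem}\label{thm:DP}
There is $L_0$, depending only on $m$, such that the following holds for $L\ge L_0$. If (\ref{SC}) is satisfied and $0<\delta\le\|w\|$, then $J_\delta$ is finite almost surely and
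$$
\EE\|x^{[J_\delta]}-x^\dag\|^2\le CL\|w\|\delta.
$$
The expected total number of steps is at most
$$
Cp\log^2p\,\left(\frac{\|w\|}\delta\right)^{1/\kappa}\log^6\left(2+\frac{\|w\|}\delta\right).
$$
\end{theorem}

\begin{proof}
Write $x^{[J]}=x_0-A^*v_J$, where $v_J=Mr/p$ and $r=Ax_0-y^\delta=-pGw+y-y^\delta$. Since $\tau=\rho^Jp$, we have $\|(I+\tau G)^{-1}r\|\le\rho^{-J}\|w\|+\delta$. Lemma \ref{lem:cycle} gives
\begin{align*}
\EE\|Ax^{[J]}-y^\delta\|^2&\le C(\rho^{-J}\|w\|+\delta)^2,\\
\|\EE v_J\|^2+(J+1)^2\,\EE\|v_J-\EE v_J\|^2&\le C(\|w\|+\rho^J\delta)^2.
\end{align*}
Let $J_*$ be the least $J\ge0$ with $\rho^J\delta\ge\|w\|$, so that $\rho^{J_*}\delta\le\rho\|w\|$. For $J\ge J_*$ the test (\ref{DP}) fails with probability at most $C/L^2$. This is at most $(2\rho)^{-2}$ if $L_0$ is large. By independence,
$$
\mathbb P(J_\delta\ge J_*+i)\le(2\rho)^{-2i},\qquad i\ge0.
$$
Hence $J_\delta$ is finite almost surely. The bound on the work follows from (\ref{cost}), $K<\rho$ and $K^{J_*}\le K(\|w\|/\delta)^{1/\kappa}$. Furthermore,
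\begin{align*}
\EE\|v_{J_\delta}\|&\le\max_{J\le J_*}\|\EE v_J\|+\Big(\sum_{J\le J_*}\EE\|v_J-\EE v_J\|^2\Big)^{1/2}+\sum_{i\ge1}(2\rho)^{-i}\big(\EE\|v_{J_*+i}\|^2\big)^{1/2}\\
&\le C\|w\|.
\end{align*}
Finally, $x^{[J_\delta]}-x^\dag=-A^*(v_{J_\delta}+w)$, and so (\ref{DP}) implies
$$
\|x^{[J_\delta]}-x^\dag\|^2\le\|v_{J_\delta}+w\|\,\|Ax^{[J_\delta]}-y\|\le(L+1)\delta\,\|v_{J_\delta}+w\|.
$$
Taking the expectation completes the proof.
\end{proof}

\section{\bf Extension to unbounded step-sizes}\label{sect4}

With exact gradients, Chebyshev step-sizes attain the accelerated rate without any momentum. One might therefore suspect that Theorem \ref{thm:lower} only reflects the restriction $\al_n\le1$. We show that this is not so when $p$ is large. We return to the notation of Section \ref{sect2}, whose lemmas hold for all $\al_n\ge0$. The new ingredient is a system in which noise passes through a prescribed sequence of eigenspaces.

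\begin{lemma}\label{lem:chain}
Let $N\ge p$, $\Err\le p$ and $\sigma=\sqrt{p/8}$. For all indices $0\le k_1<\dots<k_n<N$ and all $\la_1,\dots,\la_{n-1}\in(0,1/p]$,
$$
\al_{k_n}\prod_{j=1}^{n-1}\sigma\al_{k_j}\la_j|g_{k_{j+1},k_j}(\la_j)|\le N^C.
$$
\end{lemma}

\begin{proof}
Put $\la_0=\la_n=\mu\le1/p$ and $k_{n+1}=N$. On $\RR^{n+1}$ let $H=\operatorname{diag}(\la_0,\dots,\la_n)$. Let $S$ have the entries $1/2$ next to the diagonal and zeros elsewhere, so that $\|S\|\le1$. Define $A_i=B_i^{1/2}$ by
$$
B_1=\frac p2H^{1/2}(I+S)H^{1/2},\qquad B_2=\frac p2H^{1/2}(I-S)H^{1/2},\qquad B_i=0\quad(i\ge3).
$$
Then $0\le B_i\le I$ and $p^{-1}\sum_iB_i=H$. Let $e_0$ be the first coordinate vector.

Let $\chi_k$ equal $\sqrt{p/2}$, $-\sqrt{p/2}$ or $0$ according as $i_k=1$, $i_k=2$ or $i_k\ge3$. Then $\EE\chi_k=0$, $\EE\chi_k^2=1$ and
$$
D:=\EE[\chi_kB_{i_k}]=\sqrt{p/2}\,H^{1/2}SH^{1/2}.
$$
Multiply formula (\ref{voc}) for $e_N$ by $\chi_{k_1}\cdots\chi_{k_n}$ and take the expectation. Only the term $k=k_n$ remains, and it equals $-\al_{k_n}g_{N,k_n}(H)D\,\EE[\chi_{k_1}\cdots\chi_{k_{n-1}}e_{k_n}]$. We repeat this for $k_{n-1},\dots,k_1$. Since $D$ is tridiagonal, the last coordinate of $\EE[\chi_{k_1}\cdots\chi_{k_n}e_N]$ is
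$$
(-1)^nP_{k_1}(\mu)\prod_{j=1}^n\sigma\sqrt{\la_{j-1}\la_j}\,\al_{k_j}g_{k_{j+1},k_j}(\la_j).
$$
By the Cauchy--Schwarz inequality and (\ref{test}), its modulus is at most $\mu^{-1/2}$. The assertion now follows from (\ref{mu}).
\end{proof}

\begin{theorem}\label{thm:long}
Let $p>576$, $N\ge p$ and $\theta=(1-12/\sqrt p)^{-1}$. Every schedule, with arbitrary $\al_n,\beta_n\ge0$, satisfies
$$
\Err\ge\frac c{N^\theta(1+\Xi)^{2-\theta}\log^4N}.
$$
\end{theorem}

\begin{proof}
We may assume $\Err\le p$. Put $\nu=12/\sqrt p<1/2$. Take the intervals $I_1,\dots,I_m$ from Lemma \ref{lem:split} and the matrix $R_1$ from the proof of Theorem \ref{thm:lower}. For $k\in I_j$ let
$$
\gamma_k=a_k(s_{n_j}-s_k),\qquad n_j=1+\max I_j.
$$
This is the squared norm of the $k$-th column of $R-R_1$. Call $k$ long if $\al_k>300\sqrt p$, and short otherwise. For $t\ge1$ define
$$
T(t)=\sum_{k\ {\rm short}}\gamma_k+\sum_{k\ {\rm long}}\min\{\gamma_k,t\},\qquad L(t)=\#\{k\mbox{ long}:\gamma_k>t\}.
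$$
Let $T_j(t)$ and $L_j(t)$ be the contributions of $I_j$. The function $T$ is piecewise linear with $T'=L$, and Lemma \ref{lem:split} gives $T(1)\le T_*:=C\sqrt p\,N\log N$.

Let $k<l$ be consecutive indices among those counted by $L_j(t)$. Put $\Theta=\sum_{k<i<l}a_i(s_l-s_i)$ and $\la=1/(p+2\Theta)$. By Lemma \ref{lem:poly}(i), $g_{l,k}(\la)\ge g_{l,k}(0)/2$. The ratio $(s_l-s_i)/(s_{n_j}-s_i)$ decreases with $i$, and therefore
$$
\frac\Theta{\al_kg_{l,k}(0)}=\frac{\sum_{k<i<l}a_i(s_l-s_i)}{a_k(s_l-s_k)}\le\frac1{\gamma_k}\sum_{k<i<l}\gamma_i.
$$
It follows that
$$
\frac1{\sigma\al_k\la g_{l,k}(\la)}\le\frac{2p}{\sigma\al_k}+\frac4{\sigma t}\sum_{k<i<l}\gamma_i\le0.02+0.95\,\frac\nu t\sum_{k<i<l}\gamma_i.
$$
There are $L_j(t)-1$ such pairs, and the sums on the right add up to at most $T_j(t)$. Suppose that $L_j(t)-1>\nu T_j(t)/t$. Then the arithmetic mean of the left hand sides is at most $0.97$, so their product is at most $0.97^{L_j(t)-1}$. Lemma \ref{lem:chain} then forces $L_j(t)\le C\log N$. In either case $L_j(t)\le\nu T_j(t)/t+C\log N$, and summation over $j$ gives
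\begin{align}\label{ode}
L(t)\le\frac{\nu T(t)}t+Cm\log N.
\end{align}

Integrating the derivative of $t^{-\nu}T(t)$, we obtain $T(t)\le t^\nu T_*+Cmt\log N$. Choose $t=(T_*/m)^\theta\ge1$, for which $t^\nu T_*=mt$. Then $T(t)\le Cmt\log N$, and (\ref{ode}) gives $L(t)\le Cm\log N$.

Now add to $R_1$ the columns of $R-R_1$ counted by $L(t)$. The resulting matrix has rank at most $Cm\log N$, and its squared Frobenius distance from $R$ is at most $T(t)$. By Lemma \ref{lem:poly}(iii) and $\theta<2$,
$$
\Err\ge\frac{cp}{m^2t\log^2N}\ge\frac c{m^{2-\theta}N^\theta\log^4N}.
$$
It remains to use $m\le1+\Xi$.
\end{proof}

We can now say exactly which bounds on the momentum permit the accelerated exponent.

\begin{corollary}
Fix $p>576$ and numbers $\ep_N\in[0,1]$. There exist schedules of length $N$ with $\beta_n\le1+\ep_N$ and $\Err\le N^{-2+o(1)}$ as $N\to\infty$ if and only if $\ep_N\ge N^{-o(1)}$. Among schedules with $\al_n\le1$, the same holds for every fixed $p\ge3$.
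\end{corollary}

\begin{proof}
Since $\Xi\le\ep_NN$, necessity follows from Theorem \ref{thm:long} in the first case and from Theorem \ref{thm:lower} in the second. Sufficiency follows from Theorem \ref{thm:upper}, with $\eta$ tending to zero sufficiently slowly.
\end{proof}

\section{\bf Conclusion}

For prescribed nonnegative coefficients, step-sizes at most one and $N\ge p^2$, we determined the best worst-case rate of the stochastic heavy-ball method under (\ref{SC}) up to a factor $N^{o(1)}$. The gain over $p/N$ is one plus the excess momentum, until the limit $p^2/N^2$ is reached. Within this class, the exponent obtained in \cite{JL2024} is therefore optimal for $\beta_n\le1$, while $\beta_n\le1+1/p$ allows it to be nearly doubled. For large $p$, unbounded step-sizes change the exponent by at most $O(p^{-1/2})$.

Algorithm \ref{alg} serves to identify the optimal exponent. Its constants are large, and we make no claim about its practical efficiency. We have not removed the factor $N^{o(1)}$, and Theorem \ref{thm:long} leaves out $p\le576$. The lower bounds do not cover negative coefficients or coefficients that depend on the sampled equations, such as those of \cite{GJ2026}. It would also be of interest to find the corresponding rates for the Banach space method of \cite{JL2024}.

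\end{document}
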